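\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Ann}{\mathfrak{N}}
\newcommand{\Beh}{\mathfrak{B}}
\newcommand{\nw}{n_{\mathrm w}}
\newcommand{\np}{n_{\mathrm p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Taff}{\Theta_{\mathrm{aff}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\vect}{vec}

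\title{A Fundamental Lemma with Universal Experiments for\\ Linear Parameter-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Willems' Fundamental Lemma guarantees, before an experiment is run, that the data will represent any controllable linear time-invariant system of a given order. Its counterparts for Linear Parameter-Varying (LPV) systems instead impose conditions on the measured output. We prove an LPV Fundamental Lemma whose hypothesis on the experiment involves only the input and the scheduling signal. We consider noise-free, reachable systems of a given order whose dynamic meromorphic scheduling dependence lies in a known finite-dimensional class. Almost every input and scheduling sequence works for all these systems and all initial states at once, as soon as its length exceeds the obvious lower bound by an explicit constant independent of the horizon. For strictly proper shifted-affine models of lag $\ell$, we determine the exact length from which almost every experiment has this property. The exact value holds for horizons $L\ge\max\{6,\ell+2\}$ with one output, and for horizons above an explicit bound, quadratic in the order, with several outputs.
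\end{abstract}

\section{Introduction}

The Fundamental Lemma of Willems et al.\ \cite{Willems} makes two assertions about a controllable \emph{Linear Time-Invariant} (LTI) system with $n$ states and $m$ inputs. First, the Hankel matrix of one measured trajectory can span all trajectories of length $L$. Second, this is guaranteed if the input is \emph{Persistently Exciting} (PE) of order $L+n$. Such an input is \emph{universal}: it works for every controllable system of that order and every initial state. Conversely, every universal input is PE of that order \cite{Shakouri25}. Universality under other prior knowledge is studied in \cite{Shakouri26}, and shortest online experiments in \cite{Camlibel}. All these results concern LTI systems.

Verhoek, T\'oth, Haesaert and Koch \cite[Thm.~2]{Source} formulated a Fundamental Lemma for \emph{Linear Parameter-Varying} (LPV) systems with dynamic meromorphic scheduling dependence, in the behavioural framework of \cite{Toth}. Their theorem assumes a minimal realisation and an unproved orthogonality property. Its PE condition involves the measured output and asks that only one kernel representation fits the data. For shifted-affine dependence, a Hankel-based predictor was given in \cite{DPC}. The strongest result we know for that class is the necessary and sufficient rank test of Verhoek, Markovsky, Haesaert and T\'oth \cite{VMHT}, which also involves the output. For bilinear systems, \cite{Yuan} enforces a rank condition by choosing the input online from measured states. None of these results says which input and scheduling sequences, fixed in advance, will succeed, or how long they must be.

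This paper answers that question for generic experiments. The scheduling signal is assumed to be exogenous and the data noise-free. Let $r_L$ be the rank that the scheduling-lifted Hankel matrix of depth $L$ must have in order to represent the system, so that every successful experiment has length $T\ge L-1+r_L$. We prove two results.
\begin{enumerate}
\item Consider a $d$-dimensional semialgebraic family of reachable LPV systems of order $n$ with coefficients in a finite-dimensional space of meromorphic functions. Almost every experiment with
\[
T\ \ge\ L-1+r_L+d+n+\varepsilon_L
\]
succeeds for all members and all initial states simultaneously (Theorem~\ref{thm:main}). The term $\varepsilon_L$ is explicit, nonincreasing in $L$, and zero for large $L$. Neither observability nor an orthogonality assumption is needed.
\item Consider all reachable, strictly proper shifted-affine models with $q$ outputs, lag $\ell$, order $n=q\ell$ and $d_0$ coefficients. Suppose that $mL\ge(n+1)(2n+1)(m+q)$, or that $q=1$ and $L\ge\max\{6,\ell+2\}$. Then almost every experiment is universal \emph{if and only if}
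\[
T\ \ge\ L-1+r_L+d_0-q^2+n
\]
(Theorem~\ref{thm:affine}). With one sample fewer, an open set of experiments fails.
\end{enumerate}

Our dimension count follows the idea of Sontag's theorem that $2r+1$ generic experiments identify $r$ analytic parameters \cite{Sontag}. That theorem uses independent experiments, whereas the columns of a Hankel matrix come from one trajectory. A zero-one law for identification from one trajectory appears in \cite{Boulle}; there the system is fixed before the input is drawn. Here the system may be chosen after the experiment, and its coefficients may vanish at the recorded scheduling values. The main work is to show that such degeneracies cost no samples when $L$ is large, and that the resulting count is attained.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:prelim} introduces the algebraic tools. Section~\ref{sec:main} proves the general result, Section~\ref{sec:affine} gives the exact length under affine dependence, and Section~\ref{sec:concl} concludes.

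\smallskip\noindent\emph{Notation:}
For a signal $z$ on $[1,T]$, $\vect(z)$ stacks its samples, and $\Hk_L(z)$ is the Hankel matrix with columns $\col(z(k),\dots,z(k+L-1))$, $k=1,\dots,T-L+1$. The corank of a matrix is its number of rows minus its rank. We write $a^+=\max\{a,0\}$, and $\one$ is a column of ones. ``Almost every'' refers to Lebesgue measure on the finitely many samples involved.

\section{Problem statement}\label{sec:problem}

We study discrete-time systems
\begin{equation}\label{eq:ss}
\begin{aligned}
x(k+1)&=(A\diamond p)(k)\,x(k)+(B\diamond p)(k)\,u(k),\\
y(k)&=(C\diamond p)(k)\,x(k)+(D\diamond p)(k)\,u(k),
\end{aligned}
\end{equation}
with $x(k)\in\R^n$, $u(k)\in\R^m$, $y(k)\in\R^q$ and $n,m,q\ge1$. The scheduling signal $p$ takes values in a nonempty, open, connected set $\Pp\subseteq\R^{\np}$. The symbol $\diamond$ denotes evaluation along $p$ and is defined in the next section. Put $w=\col(u,y)$, $\nw=m+q$ and $\theta=(A,B,C,D)$. The finite-horizon behaviour $\Beh_p|_{[1,L]}$ is the set of all $w$ on $[1,L]$ that satisfy \eqref{eq:ss} for some $x(1)\in\R^n$. An \emph{experiment} is a pair $(u,p)$.

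The scheduling dependence has to be restricted. Given finitely many samples, choose a nonzero polynomial $f$ that vanishes at all recorded values of $p$. Adding a multiple of $f$ to $B$ leaves the data unchanged. Moreover, the data satisfy $f(p(k))u(k)=0$, which is not a law of the system. So finite data cannot determine the annihilators among \emph{all} meromorphic relations. We therefore fix a finite-dimensional dependency class. The need for such a class when checking excitation is also noted in \cite{Source}.

\smallskip\noindent\emph{Problem statement:} Given a family of systems \eqref{eq:ss} and a horizon $L$, find the lengths $T$ for which a generic experiment produces data that represent the finite-horizon behaviour, whichever member of the family and whichever initial state generated them.

\section{Dependency classes and annihilators}\label{sec:prelim}

\subsection{Coefficient functions}

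As in \cite{Toth,Source}, $\cR$ is the field of real-meromorphic functions, that is, quotients of real-analytic functions, of finitely many variables $p_j\in\Pp$, $j\in\mathbb Z$. The value $(f\diamond p)(k)$ is obtained by substituting $p_j=p(k+j)$. The automorphism $\sigma$ of $\cR$ replaces every $p_j$ by $p_{j+1}$. We abbreviate $A_i=\sigma^iA$, and likewise for $B,C,D$.

Fix two finite-dimensional real subspaces $\Phi,\Psi\subset\cR$. The entries of $\theta$ lie in $\Phi$, and $\Psi$ is used to lift the data. After renumbering the variables, all these functions depend only on $p_0,\dots,p_\tau$ for some $\tau\ge0$. Let $\psi=\col(\psi_1,\dots,\psi_s)$ be a basis of $\Psi$, with $s\ge1$. We only consider signals $p$ along which a fixed common denominator of $\Phi$ and $\Psi$ does not vanish. This excludes a null set, and excludes nothing if the functions are analytic. An experiment of length $T$ consists of $u$ on $[1,T]$ and $p$ on $[1,T+\tau]$.

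\subsection{Lifted data and annihilators}

The lifted signal is
\[
z(k)=(\psi\diamond p)(k)\otimes w(k)\in\R^{s\nw}.
\]
We identify a real row vector $\eta$ of length $s\nw L$ with a list $(\eta_0,\dots,\eta_{L-1})$, where $\eta_i=(\alpha_i,\beta_i)$ is a row of $m+q$ functions in $\sigma^i\Psi$. The identification is such that the $k$th entry of $\eta\Hk_L(z)$ is
\begin{equation}\label{eq:res}
e(k)=\sum_{i=0}^{L-1}\big[(\alpha_i\diamond p)(k)\,u(k+i)+(\beta_i\diamond p)(k)\,y(k+i)\big].
\end{equation}
We call $\eta$ an \emph{annihilator} if $e(1)=0$ for all $p$ and all $w\in\Beh_p|_{[1,L]}$. The annihilators form a real vector space $\Ann_L(\theta)$, and we set
\[
r_L(\theta)=s\nw L-\dim\Ann_L(\theta).
\]
The left kernel of $\Hk_L(z)$ always contains $\Ann_L(\theta)$.

\begin{definition}[Informativity and universality]
The data are \emph{informative} at depth $L$ if the left kernel of $\Hk_L(z)$ equals $\Ann_L(\theta)$, or equivalently if $\rank\Hk_L(z)=r_L(\theta)$. An experiment is \emph{universal} for a family $\Theta$ at depth $L$ if it yields informative data for every $\theta\in\Theta$ and every $x(1)\in\R^n$.
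\end{definition}

Informativity is the kernel identity of \cite[Thm.~2]{Source} within the class $\Psi$. It says that the columns of $\Hk_L(z)$ span all lifted trajectories of length $L$. Counting columns shows that it requires
\begin{equation}\label{eq:trivial}
T\ge L-1+r_L(\theta).
\end{equation}

\subsection{Reachability}

Let $\mathsf R=[\,B_{-1}\ \ A_{-1}B_{-2}\ \ \cdots\ \ A_{-1}\cdots A_{-n+1}B_{-n}\,]$.

\begin{definition}[Reachability]\label{def:reach}
The system $\theta$ is \emph{reachable} if $\nu\mathsf R=0$ implies $\nu=0$ for every $\nu\in\cR^{1\times n}$ that depends only on variables $p_j$ with $j\ge0$.
\end{definition}

The \emph{structural reachability} assumed in \cite{Source} means that $\mathsf R$ has rank $n$ over $\cR$, and it implies Definition~\ref{def:reach}. For $\tau=0$ it suffices to test constant $\nu$, as one sees by freezing the variables $p_j$, $j\ge0$. For static affine dependence the definition is therefore span-reachability \cite{Petreczky}.

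\subsection{Semialgebraic sets}

We use the following standard facts \cite[Ch.~2]{BCR}. Projections of semialgebraic sets are semialgebraic. Semialgebraic maps do not increase dimension. If all nonempty fibres of a semialgebraic map have dimension at most (at least) $j$, then the dimension of its domain is at most (at least) that of its image plus $j$. A semialgebraic set is a finite union of connected semialgebraic analytic manifolds. Finally, a semialgebraic subset of $\R^j$ is null if and only if its dimension is below $j$.

\section{Main results}\label{sec:main}

Throughout this section, $\Theta\subseteq\Phi^{(n+q)\times(n+m)}$ is a semialgebraic set of dimension $d$ whose members are reachable. One example is the set of all structurally reachable $\theta$. Put
\begin{equation}\label{eq:K}
\delta=d+(n+1)s\nw,\qquad K=(n+\tau+1)\,\delta .
\end{equation}
Neither number depends on $L$. We first study the map from $u$ to the residual \eqref{eq:res}.

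\subsection{The leading coefficient of a residual}

Set $\eta_i=0$ for $i\notin[0,L-1]$ and $\nu_i=0$ for $i\ge L$, and define backwards in $i$
\begin{equation}\label{eq:rec}
\nu_i=\nu_{i+1}A_i+\beta_iC_i,\qquad g_i=\nu_{i+1}B_i+\beta_iD_i+\alpha_i .
\end{equation}
Both $\nu_i$ and $g_i$ depend only on variables $p_j$ with $j\ge i$. Repeated substitution of \eqref{eq:ss} gives
\begin{equation}\label{eq:expand}
e(k)=(\nu_{1-k}\diamond p)(k)\,x(1)+\sum_{i=1-k}^{L-1}(g_i\diamond p)(k)\,u(k+i).
\end{equation}
In particular, $\eta\in\Ann_L(\theta)$ if and only if $\nu_0=0$ and $g_0=\dots=g_{L-1}=0$.

\begin{lemma}[Locality of the leading coefficient]\label{lem:local}
Let $\theta$ be reachable and $\eta\notin\Ann_L(\theta)$. There is a largest index $t$ with $g_t\ne0$, and $t\ge-n$. The function $g_t$ depends only on $p_t,\dots,p_{t+n+\tau}$. Given $t$, it is determined by $\theta$ and $\eta_t,\dots,\eta_{t+n}$.
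\end{lemma}

\begin{proof}
If $g_0=\dots=g_{L-1}=0$, then $\nu_0\ne0$, and $(g_{-1},\dots,g_{-n})=\nu_0\mathsf R\ne0$. This proves the first claim.

Put $\nu=\nu_{t+n+1}$. By \eqref{eq:rec},
\begin{equation}\label{eq:local}
0=(g_{t+n},\dots,g_{t+1})=\nu\,\sigma^{t+n+1}\mathsf R+\Delta ,
\end{equation}
where $\Delta$ is built from $\theta$ and $\eta_{t+1},\dots,\eta_{t+n}$. Both $\sigma^{t+n+1}\mathsf R$ and $\Delta$ depend only on $p_{t+1},\dots,p_{t+n+\tau}$. By reachability, \eqref{eq:local} has at most one solution $\nu$ in the variables $p_j$, $j\ge t+n+1$. Hence $\theta$ and $\eta_{t+1},\dots,\eta_{t+n}$ determine $\nu$.

Now differentiate \eqref{eq:local} with respect to a component of $p_j$, where $j>t+n+\tau$. This gives $(\partial\nu)\,\sigma^{t+n+1}\mathsf R=0$, so $\partial\nu=0$ by reachability. Thus $\nu$ does not depend on these variables. Finally, $g_t$ is obtained from $\nu$ by the steps $i=t+n,\dots,t$ of \eqref{eq:rec}, which proves both remaining claims.
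\end{proof}

The next lemma limits how often such a coefficient can vanish. Its first part is the argument of \cite{Sontag} in semialgebraic form.

\begin{lemma}[Number of zeros]\label{lem:zeros}
Let $\cF$ be a semialgebraic subset of a finite-dimensional space of row vectors over $\cR$ in the variables $p_0,\dots,p_{\omega-1}$. Suppose that $0\notin\cF$, that $\cF$ is invariant under positive scaling, and that $\dim\cF\le j$, where $j\ge1$.
\begin{enumerate}
\item[(a)] For almost every $j$-tuple of points of $\Pp^\omega$, no $f\in\cF$ vanishes at all $j$ points.
\item[(b)] Fix a finite time interval. For almost every $p$ and all $f\in\cF$, the signal $f\diamond p$ has at most $\omega(j-1)$ zeros in that interval.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\cF$ as a finite union of connected analytic manifolds and pick one element from each. At almost every point of $\Pp^\omega$, none of the chosen elements vanishes. Evaluation at such a point is a nonzero analytic map on each manifold. The elements of $\cF$ that vanish there thus form a semialgebraic set of smaller dimension, again invariant under scaling. After $j$ steps the remaining set is finite. It is invariant under scaling and omits $0$, so it is empty. The set of bad tuples is measurable, being the preimage of a semialgebraic set under evaluation of a basis. Fubini's theorem gives (a).

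Distinct times that are congruent modulo $\omega$ involve disjoint samples of $p$. Applying (a) to each of the finitely many $j$-tuples of such times leaves at most $j-1$ zeros in each residue class, which is (b).
\end{proof}

\subsection{Rank of the map from input to residual}

Fix $T\ge L$ and put $N=T-L+1$. For given $p$, equation \eqref{eq:expand} reads
\begin{equation}\label{eq:E}
\vect(e)=E(\theta,\eta)\vect(u)+O(\theta,\eta)\,x(1),\qquad E(\theta,\eta)\in\R^{N\times mT}.
\end{equation}
The matrices $E$ and $O$ are polynomial in $(\theta,\eta)$. Moreover,
\[
E(\theta,\eta)=U(\alpha)+Y(\theta,\beta),
\]
where $U(\alpha)$ has the block $(\alpha_i\diamond p)(k)$ in row $k$ and block column $k+i$, for $0\le i<L$, and zeros elsewhere.

\begin{lemma}[Bounded corank]\label{lem:corank}
For almost every $p$, we have $\corank E(\theta,\eta)\le K$ for all $\theta\in\Theta$ and all $\eta\notin\Ann_L(\theta)$.
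\end{lemma}

\begin{proof}
For $-n\le t<L$, let $\cF_t$ be the set of functions $\sigma^{-t}g_t$ arising from pairs $(\theta,\eta)$ with leading index $t$. Each $g_i$ is a polynomial function of $(\theta,\eta)$ with values in a finite-dimensional space. So $\cF_t$ is semialgebraic, and it is invariant under scaling. By Lemma~\ref{lem:local}, it is the image under a semialgebraic map of a set of tuples $(\theta,\eta_t,\dots,\eta_{t+n})$. Hence $\dim\cF_t\le\delta$. Choose $p$ so that Lemma~\ref{lem:zeros}(b) holds on $[1,T]$ for every $\cF_t$, with $\omega=n+\tau+1$ and $j=\delta$.

If $k+t\ge1$ and $(g_t\diamond p)(k)\neq0$, then the last nonzero block of row $k$ of $E$ is in block column $k+t$. These rows are linearly independent. The other rows number at most $n+(n+\tau+1)(\delta-1)\le K$.
\end{proof}

Lemma~\ref{lem:corank} alone would cost $K$ additional samples. The next lemma recovers them when $L$ is large. It shows that any loss of rank imposes many conditions on $\alpha$, whatever the system is. For $c\ge1$ put
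\[
\kappa_c=mL\cdot\min\{s,\lceil c/(\tau+1)\rceil\},
\]
and put $\kappa_0=0$.

\begin{lemma}[Codimension of rank loss]\label{lem:codim}
For almost every $p$, the following holds for all $Y\in\R^{N\times mT}$ and all $c\ge1$: the set
\[
\{\alpha\in\R^{smL}:\ \corank(U(\alpha)+Y)\ge c\}
\]
has codimension at least $\kappa_c$.
\end{lemma}

\begin{proof}
Let $\Psi_j$ be the span of $\psi_1,\dots,\psi_j$. By Lemma~\ref{lem:zeros}(b), for almost every $p$ and all $j\le s$, each nonzero element of $\Psi_j$ has at most $(\tau+1)(j-1)$ zeros on $[1,T]$ along $p$. The same holds in the complexification of $\Psi_j$, by taking real and imaginary parts.

Take $j=\min\{s,\lceil c/(\tau+1)\rceil\}$, so that $(\tau+1)(j-1)<c$. Let $\Gamma$ be the space of all $\alpha$ for which each $\alpha_i$ has its entries in $\sigma^i\Psi_j$. Then $\dim\Gamma=\kappa_c$. Let $\gamma\ne0$ belong to the complexification $\Gamma_{\mathbb C}$, and let $\gamma_i$ be its last nonzero block. The rows $k$ of $U(\gamma)$ with $(\gamma_i\diamond p)(k)\ne0$ are independent. Therefore
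\begin{equation}\label{eq:inf}
\corank U(\gamma)<c\qquad\text{for all }\gamma\in\Gamma_{\mathbb C}\setminus\{0\}.
\end{equation}

For fixed $\alpha$ and $Y$, consider the complex algebraic set of those $\gamma\in\Gamma_{\mathbb C}$ with $\corank(U(\alpha+\gamma)+Y)\ge c$. If it contained a sequence with $\|\gamma\|\to\infty$, then dividing by $\|\gamma\|$ and passing to a convergent subsequence would contradict \eqref{eq:inf}. So this set is bounded, and a bounded complex affine algebraic set is finite. The set in the statement thus meets every coset of $\Gamma$ in finitely many points, which proves the claim.
\end{proof}

\subsection{The universal Fundamental Lemma}

\begin{theorem}[Universal LPV Fundamental Lemma]\label{thm:main}
Let $\Theta$ be a $d$-dimensional semialgebraic family of reachable systems \eqref{eq:ss} with entries in $\Phi$, and let $K$ be given by \eqref{eq:K}. For every $T$, almost every experiment of length $T$ has the following property. For all $\theta\in\Theta$, all $x(1)\in\R^n$ and all $L\le T$ with
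\begin{equation}\label{eq:length}
T\ \ge\ L-1+r_L(\theta)+d+n+(K-smL)^+,
\end{equation}
the left kernel of $\Hk_L(z)$ equals $\Ann_L(\theta)$.
\end{theorem}

\begin{proof}
It suffices to treat one $L$. Fix $p$ as in Lemmas~\ref{lem:corank} and~\ref{lem:codim}. We show that the inputs for which the conclusion fails form a null set.

If $\beta=0$, then $g_i=\alpha_i$ for all $i$. So no nonzero annihilator has $\beta=0$. Consequently $\Ann_L(\theta)$ has a complement $V$ that is a coordinate subspace and contains all the coordinates of $\alpha$. There are finitely many such subspaces. Fix one, put $r=\dim V$, and let $\Theta_V$ be the semialgebraic set of those $\theta\in\Theta$ for which $V$ is a complement of $\Ann_L(\theta)$. On $\Theta_V$ we have $r_L(\theta)=r$, so by \eqref{eq:length} we may assume
\begin{equation}\label{eq:N}
N\ge r+d+n+(K-smL)^+ .
\end{equation}

If data from $\theta\in\Theta_V$ are not informative, then some $\eta\in V\setminus\{0\}$ lies in the left kernel of $\Hk_L(z)$. By Lemma~\ref{lem:corank}, the tuple $(\theta,\eta,x(1),u)$ then lies in one of the semialgebraic sets
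\[
Z_c=\big\{\theta\in\Theta_V,\ \eta\in V\setminus\{0\},\ \corank E=c,\ E\vect(u)+Ox(1)=0\big\},\qquad 0\le c\le K .
\]
Apply Lemma~\ref{lem:codim} for each fixed $(\theta,\beta)$. It shows that the pairs $(\theta,\eta)$ occurring in $Z_c$ form a set of dimension at most $d+r-\kappa_c$. For fixed $(\theta,\eta,x(1))$, the admissible $u$ form an empty set or an affine space of dimension $mT-N+c$. Hence
\begin{equation}\label{eq:dimZ}
\dim Z_c\le d+r+n+mT-N+c-\kappa_c .
\end{equation}

We claim that $c-\kappa_c\le(K-smL)^+$. Put $j=\lceil c/(\tau+1)\rceil$. If $j>s$, then $c-\kappa_c\le K-smL$. If $j\le s$, then
\[
c-\kappa_c\le j(\tau+1-mL)\le\big(s(\tau+1)-smL\big)^+\le(K-smL)^+,
\]
because $K\ge s(\tau+1)$. With \eqref{eq:N} and \eqref{eq:dimZ}, this gives $\dim Z_c\le mT$.

The set $Z_c$ is invariant under scaling of $\eta$. So every nonempty fibre of its projection onto $u$ has dimension at least one, and the projection has dimension at most $mT-1$. The finite union of these projections over $c$ and $V$ is null.

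Finally, the set of failing experiments is measurable. It is the preimage of a semialgebraic set under the map that sends $(u,p)$ to $u$ and the values along $p$ of bases of $\Phi$ and $\Psi$. Fubini's theorem completes the proof.
\end{proof}

\begin{remark}\label{rem:K}
The proof uses only that $K$ bounds the corank in Lemma~\ref{lem:corank} and that $K\ge s(\tau+1)$. Any other such number may replace it. Also, if $x(1)$ is fixed in advance, the term $n$ disappears from \eqref{eq:dimZ} and \eqref{eq:length}. For one fixed system and initial state, and for $smL\ge K$, almost every experiment therefore attains the lower bound \eqref{eq:trivial}.
\end{remark}

In \cite{Source}, the passage from the left kernel to the behaviour rests on an orthogonality assumption. Here it follows from linear algebra, once $\Psi$ is large enough to express the laws of the system. Let $\mathsf W$ be the matrix over $\cR$ defined by $\vect(w)=(\mathsf W\diamond p)(1)\col(x(1),\vect(u))$ on $[1,L]$. Then $\Ann_L(\theta)$ consists of the rows $\eta$ with $\eta\mathsf W=0$ whose blocks $\eta_i$ have entries in $\sigma^i\Psi$. We call $\Psi$ \emph{complete} for $(\theta,L)$ if $\Ann_L(\theta)$ spans the left kernel of $\mathsf W$ over $\cR$.

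\begin{corollary}[Representation of the behaviour]\label{cor:rep}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that the data are informative and that $\Psi$ is complete for $(\theta,L)$. Then for almost every $\bar p$,
\begin{equation}\label{eq:rep}
\Beh_{\bar p}|_{[1,L]}=\big\{\bar w:\ \vect\big((\psi\diamond\bar p)\otimes\bar w\big)\in\im\Hk_L(z)\big\}.
\end{equation}
\item[(b)] The span of all products of at most $(n+1)^2$ elements of $\bigcup_{|j|\le n}\sigma^j\Phi$, including the empty product, is complete for every $\theta$ with entries in $\Phi$ and every $L$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let the rows of $Q$ be a real basis of $\Ann_L(\theta)$, viewed as a matrix over $\cR$. By informativity, the right side of \eqref{eq:rep} is the kernel of $(Q\diamond\bar p)(1)$. We have $Q\mathsf W=0$, and completeness gives $\rank Q+\rank\mathsf W=\nw L$ over $\cR$. For almost every $\bar p$, both ranks are preserved by evaluation. That kernel then equals $\im(\mathsf W\diamond\bar p)(1)=\Beh_{\bar p}|_{[1,L]}$.

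(b) Let $\mathsf O_L$ and $\mathsf T_L$ be the blocks of $\mathsf W$ that map $x(1)$ and $\vect(u)$ to $\vect(y)$. Then $\eta\mathsf W=0$ means $\beta\mathsf O_L=0$ and $\alpha=-\beta\mathsf T_L$. For $L\le n+1$, the entries of both blocks are sums of products of at most $n+1$ elements of $\bigcup_{0\le j\le n}\sigma^j\Phi$. By Cramer's rule, the left kernel of $\mathsf O_L$ has a basis whose nonzero entries are signed minors of order at most $n$. The corresponding rows $\eta$ lie in the stated class.

Now let $L>n+1$. The row spaces of $\mathsf O_j$ increase with $j$. Since $\mathsf O_{j+1}=\col(C,(\sigma\mathsf O_j)A)$, they remain constant once two consecutive ones agree. So $\mathsf O_n$ and $\mathsf O_{n+1}$ have the same row space, and every $\beta_n\in\cR^{1\times q}$ occurs in some left kernel vector of length $n+1$. By subtracting shifts of these vectors, we can make $\beta_{L-1},\dots,\beta_{n+1}$ zero in any left kernel vector of length $L$. Then $\alpha_i=g_i=0$ for $i>n$ as well. Hence the left kernel for length $L$ is spanned by shifts of that for length $n+1$, and the class is preserved by these shifts.
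\end{proof}

The space in (b) depends only on $\Phi$ and $n$. It requires a renumbering of the variables, which does not affect structural reachability. Theorem~\ref{thm:main} and Corollary~\ref{cor:rep} therefore apply together to all structurally reachable systems with entries in $\Phi$. That space is large, however, and a known kernel structure usually gives a much smaller one, as in the next section.

\section{Exact length under affine dependence}\label{sec:affine}

We now show that the count in Theorem~\ref{thm:main} is attained on the model class of \cite[Sec.~V]{Source} and \cite{DPC}.

\subsection{Specialised results}

Let $\np\ge1$, and let $\Phi=\Psi$ be the affine functions of $p_0$. Thus $\tau=0$, $s=\np+1$ and $z=\col(w,p\otimes w)$. Consider
\begin{equation}\label{eq:io}
y(k)=\sum_{i=1}^{\ell}\big[a_i(p(k-i))\,y(k-i)+b_i(p(k-i))\,u(k-i)\big],
\end{equation}
with affine matrix functions $a_i$ and $b_i$. Its observer form has order $n=q\ell$:
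\[
x_i(k+1)=x_{i+1}(k)+a_i(p(k))\,x_1(k)+b_i(p(k))\,u(k),\qquad y=x_1,\quad x_{\ell+1}=0 .
\]
For given $(u,p)$, choosing $x(1)$ is equivalent to choosing $y(1),\dots,y(\ell)$. The model has $d_0=ns\nw$ real coefficients. Let $\Taff\subset\R^{d_0}$ be the open semialgebraic set of models whose observer form is reachable.

The next lemma recovers the rank test of \cite{VMHT} for this class. We include a proof because its argument is used again below. Let $V_0$ be the space of those $\eta$ for which $\beta_i$ has no constant term when $i\ge\ell$.

\begin{lemma}[Affine annihilators]\label{lem:aff}
Let $\theta\in\Taff$ and $L\ge\ell$. Then $\Ann_L(\theta)$ is spanned by the $q(L-\ell)$ scalar equations \eqref{eq:io} with $\ell<k\le L$, and $V_0$ is a complement of it. In particular,
\[
r_L=(m+\np\nw)L+n ,
\]
and informative data satisfy \eqref{eq:rep} for \emph{every} $\bar p$.
\end{lemma}

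\begin{proof}
Subtracting the equations for $k=L,L-1,\dots,\ell+1$ reduces any $\eta$ to an element of $V_0$. It remains to show that an annihilator $\eta\in V_0$ is zero.

First, the possible values of $x(k)$ span $\R^n$ for each $k$. This holds for $k=1$. If it holds for $k$ and $\nu$ annihilates all values of $x(k+1)$, then $\nu A=0$ and $\nu B=0$. Hence $\nu\mathsf R=0$ and $\nu=0$. It follows that the values of $w(k)$ span $\R^{\nw}$.

Regard $u$ and $y(1),\dots,y(\ell)$ as free variables, and split each $\eta_i$ into a constant and a linear part. The constant parts multiply only free variables, and $w(k)$ does not depend on $p(j)$ for $j\ge k$. Suppose that $i$ is the largest index with a nonzero linear part. That part, applied to $w(1+i)$, is the only term of $e(1)$ that depends on $p(1+i)$. So it vanishes identically, although the values of $w(1+i)$ span $\R^{\nw}$. This is a contradiction. Thus all linear parts are zero, and then so are the constant parts.

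For informative data, a lifted signal lies in $\im\Hk_L(z)$ exactly when it satisfies the equations \eqref{eq:io}. This gives \eqref{eq:rep} for every $\bar p$.
\end{proof}

Define
\begin{equation}\label{eq:Tstar}
T^\star=L-1+r_L+d_0-q^2+n=(1+m+\np\nw)L+d_0+2n-q^2-1 .
\end{equation}

\begin{theorem}[Exact generic length]\label{thm:affine}
Let $\np\ge1$ and $T\ge L\ge\ell+2$. Universality refers to $\Taff$ and depth $L$.
\begin{enumerate}
\item[(a)] If $T\ge T^\star+(K_0-smL)^+$, where $K_0=(n+1)(2n+1)s\nw$, then almost every experiment of length $T$ is universal. For $q=1$, one may take $K_0=6\np+\ell$.
\item[(b)] If $T<T^\star$, then there is a nonempty open set of experiments of length $T$, none of which is universal.
\end{enumerate}
In particular, suppose that $mL\ge(n+1)(2n+1)\nw$, or that $q=1$ and $L\ge6$. Then almost every experiment of length $T$ is universal if and only if $T\ge T^\star$.
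\end{theorem}

The last statement follows from (a) and (b). For $q=1$, note that $smL\ge L+\np L\ge\ell+6\np$.

\subsection{Sufficiency of the length}

\begin{proof}[Proof of Theorem~\ref{thm:affine}(a)]
An invertible change of output $y\mapsto Sy$ replaces $(a_i,b_i)$ by $(Sa_iS^{-1},Sb_i)$. It preserves reachability and the rank of $\Hk_L(z)$. Arrange the coefficients of the polynomial matrix $C\mathsf R$ side by side in a real matrix with $q$ rows. This matrix has rank $q$ by reachability, and the change of output multiplies it on the left by $S$. Let $\Theta_0\subset\Taff$ be the set on which it is in reduced row echelon form. The action gives a semialgebraic bijection $GL_q(\R)\times\Theta_0\to\Taff$, so $\dim\Theta_0=d_0-q^2$. Universality for $\Theta_0$ and for $\Taff$ are equivalent. Theorem~\ref{thm:main} applied to $\Theta_0$ has
\[
K\le(n+1)\big(ns\nw+(n+1)s\nw\big)=K_0 ,
\]
which proves the first claim.

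Now let $q=1$. By Remark~\ref{rem:K}, it suffices to bound the corank in Lemma~\ref{lem:corank} by $6\np+\ell$. Write $A=F+a(p_0)C$, where $F$ is the constant shift matrix and $a=\col(a_1,\dots,a_\ell)$. Then $CF^{i}B=b_{i+1}$. Let $\rho$ be the first index with $b_\rho\ne0$; it exists by reachability. Recursion \eqref{eq:rec} becomes
\[
\nu_i=\nu_{i+1}F+\big(\nu_{i+1}a(p_i)+\beta_i\big)C .
\]

Whenever $\nu_{i+1}$ is constant, $g_i$ is an affine function of $p_i$. Suppose that some $\nu_i$ is not constant, and let $j$ be the largest such index. Then $\nu_j$ is a constant plus $\varphi(p_j)C$, with $\varphi$ linear and nonzero. By induction on $i\le\rho-1$, the row $\nu_{j-i}$ is the sum of a constant, the term $\varphi(p_j)CF^i$, and an $\cR$-linear combination of $C,\dots,CF^{i-1}$. Since $b_1=\dots=b_{\rho-1}=0$, each $g_i$ with $i>j-\rho$ is affine in $p_i$, while
\[
g_{j-\rho}=\varphi(p_j)\,b_\rho(p_{j-\rho})+(\text{an affine function of }p_{j-\rho})\ne0 .
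\]

In every case, therefore, $\sigma^{-t}g_t$ has a nonzero entry of the form $\varphi(p_\rho)f_1(p_0)+f_2(p_0)$, with $\varphi$ linear (possibly zero) and $f_1,f_2$ affine. For each $\rho\le\ell$, the nonzero functions of this form satisfy the hypotheses of Lemma~\ref{lem:zeros}, as functions of two variables, with dimension at most $3s-2$. Split the times $k$ by the parity of $\lfloor k/\rho\rfloor$. Within each class the pairs $\{k,k+\rho\}$ are disjoint. By Lemma~\ref{lem:zeros}(a), for almost every $p$, each such function has at most $2(3s-3)=6\np$ zeros. Adding the at most $\ell$ rows with $k+t<1$ gives the bound.
\end{proof}

\subsection{Necessity of the length}

The proof constructs one experiment with a spurious relation and shows that the relation survives every small perturbation of the experiment. Step~2 is the classical Casoratian argument of difference algebra; see, e.g., \cite{Cohn}.

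\begin{proof}[Proof of Theorem~\ref{thm:affine}(b)]
Put $M=r_L+d_0+n-q^2-1$. Truncating uninformative data leaves them uninformative. So we may assume that $T=T^\star-1$, and then $\Hk_L(z)$ has $M$ columns. Consider the parameter
\[
\lambda=\big(\theta,\ y(1),\dots,y(\ell),\ \eta\big),
\]
where $\eta\in V_0$ and the constant coefficient of $u_1(k+L-1)$ in $e(k)$ is fixed to $1$. It has $M+q^2$ free entries. The residuals $e(1),\dots,e(M)$ are polynomials in $(\lambda,u,p)$.

It suffices to find a common zero of these polynomials, with $\theta\in\Taff$ and $p(k)\in\Pp$, at which their Jacobian with respect to $\lambda$ has rank $M$. Indeed, the implicit function theorem then gives a nearby zero $\lambda$ for every nearby experiment. Its model is still in $\Taff$. Its $\eta$ lies in the left kernel of $\Hk_L(z)$, but is not an annihilator by Lemma~\ref{lem:aff}. As all expressions are polynomial, we may let $p$ range over $\R^{\np}$ until the end of the proof.

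\smallskip\noindent\emph{Step 1: The nominal point.}
Let $\pi$ be the first component of $p$ and $J=\operatorname{diag}(1,\dots,q)$. Choose $\theta$ and $\eta$ so that
\begin{align}
y(k+\ell)&=(J+\pi(k)I)\,y(k)+\one\,u_1(k),\label{eq:nom1}\\
e(k)&=u_1(k+L-1)-u_1(k)+\one^{\!\top}y(k).\label{eq:nom2}
\end{align}
The pair $(J,\one)$ is controllable, so the observer form frozen at $p=0$ is controllable, and $\theta\in\Taff$.

Generate $u_1$ by imposing $e(k)=0$. The signal $v=(p,u_2,\dots,u_m)$ remains free. The vector
\[
\xi(k)=\col\big(y(k),\dots,y(k+\ell-1),\,u_1(k),\dots,u_1(k+L-2)\big)
\]
obeys a recursion $\xi(k+1)=G(\pi(k))\,\xi(k)$. The matrix $G(0)$ is invertible, because
\[
\det\begin{bmatrix}J&\one\\-\one^{\!\top}&1\end{bmatrix}=(\det J)(1+\one^{\!\top}J^{-1}\one)\ne0 .
\]
It is also observable from the scalar signal $u_1$. Indeed, if $\pi\equiv0$ and $u_1\equiv0$, then $\one^{\!\top}J^jy(k)=0$ for all $j$, so $y\equiv0$. Hence almost every vector is cyclic for $G(0)$.

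Let $\Xi(k)$ be the derivative of $y(k)$ with respect to $(\theta,y(1),\dots,y(\ell))$, with $(u,p)$ held fixed. It satisfies
\begin{equation}\label{eq:sens}
\Xi(k+\ell)=(J+\pi(k)I)\,\Xi(k)+\big[\,\ast\ \ 0\,\big],
\end{equation}
where $\ast$ is linear in $z(k),\dots,z(k+\ell-1)$. The initial value is $\col(\Xi(1),\dots,\Xi(\ell))=[\,0\ \ I\,]$. The gradient $f(k)=\partial e(k)/\partial\lambda$ consists of $\one^{\!\top}\Xi(k)$ and of entries of $z(k),\dots,z(k+L-1)$.

Replacing $[\,0\ \ I\,]$ by any $[\,\Xi_1\ \ \Xi_2\,]$ with $\Xi_2$ invertible multiplies all the rows $f(k)$ on the right by one invertible matrix. We may therefore treat the entries of
\[
\zeta=\big(\xi(1),\Xi(1),\dots,\Xi(\ell)\big)\quad\text{and}\quad v(1),v(2),\dots
\]
as independent indeterminates. Let $\mathbb K$ be the field of rational functions in them. We claim that $f(1),\dots,f(M)$ are linearly independent over $\mathbb K$. Given this claim, some $M\times M$ minor is a nonzero polynomial. It is then nonzero at a point with all $p(k)\in\Pp$ and $\Xi_2$ invertible, which finishes the proof.

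\smallskip\noindent\emph{Step 2: A dependence would persist for all time.}
The vector $\zeta'=(\xi(2),\Xi(2),\dots,\Xi(\ell+1))$ depends on $\zeta$ and $v(1),\dots,v(\ell)$. For generic $v$, it is an invertible affine function of $\zeta$. So the substitution $\zeta\mapsto\zeta'$, $v(k)\mapsto v(k+1)$ defines a field endomorphism $\varsigma$ of $\mathbb K$, and $\varsigma f(k)=f(k+1)$.

An element $h$ with $\varsigma h=h$ depends only on $\zeta$ and $v(1),\dots,v(\ell-1)$. Otherwise, let $j\ge\ell$ be the last index such that $h$ depends on $v(j)$. Then $\partial(\varsigma h)/\partial v(j+1)=\varsigma(\partial h/\partial v(j))\ne0$, whereas $h$ does not depend on $v(j+1)$.

Suppose that the claim fails. Then, for some $j<M$, the row $f(j+1)$ lies in the span $W$ of $f(1),\dots,f(j)$. Hence $\varsigma W\subseteq W$, and $W$ contains every $f(k)$. Applying $\varsigma$ to the reduced row echelon basis of $W$ gives rows of $W$ in reduced row echelon form with the same pivots. So this basis is fixed by $\varsigma$. Since $\dim W\le M-1$, there are $q^2+1$ independent vectors, with entries fixed by $\varsigma$, that are orthogonal to every $f(k)$.

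Give $\zeta$ and $v(1),\dots,v(\ell-1)$ generic real values. Then these vectors are defined and independent, $\Xi_2$ and the matrices $J+\pi(k)I$ for $k<\ell$ are invertible, and $\xi(\ell)$ is cyclic for $G(0)$. We obtain a real space of dimension $q^2+1$ of variations $\dot\lambda$ for which $\dot e(k)=0$ for all $k$ and \emph{all} choices of $v(\ell),v(\ell+1),\dots$. We show that such a space has dimension at most $q^2$.

\smallskip\noindent\emph{Step 3: Every such variation is a change of output basis.}
Let $\dot y$ be the induced variation of the output. For $k\ge\ell$,
\begin{align}
\dot y(k+\ell)&=(J+\pi(k)I)\,\dot y(k)+\sum_{i=0}^{\ell-1}\dot\theta_i(p(k+i))\,w(k+i),\label{eq:v1}\\
0&=\one^{\!\top}\dot y(k)+\sum_{i=0}^{L-1}\dot\eta_i(p(k+i))\,w(k+i),\label{eq:v2}
\end{align}
where the affine functions $\dot\theta_i$ and $\dot\eta_i$ are the variations of the coefficients.

Neither $\xi(k)$ nor $\dot y(k)$ depends on $v(j)$ for $j\ge k$. Setting these $v(j)$ to zero in \eqref{eq:v2} shows that $\one^{\!\top}\dot y(k)=\Lambda_0\xi(k)$. Here $\Lambda_0$ is a constant row, the same for all $k\ge\ell$ and all $v$. Suppose that $\one^{\!\top}J^j\dot y(k)=\Lambda_j\xi(k)$ holds in the same sense. Multiply \eqref{eq:v1} by $\one^{\!\top}J^j$ and again set $v$ to zero from time $k$ on. This gives the same statement for $j+1$. The rows $\one^{\!\top}J^j$ span $\R^{1\times q}$, so
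\[
\dot y(k)=\Lambda\xi(k),\qquad k\ge\ell,
\]
for a constant matrix $\Lambda$.

Substitute this into \eqref{eq:v1}, and set $u_2,\dots,u_m$ to zero from time $k$ on. Both sides become linear in $\xi(k)$, with coefficients depending on the free values $p(k),\dots,p(k+\ell-1)$. The vectors $\xi(k)$, $k\ge\ell$, span the whole space, because $\xi(\ell)$ is cyclic. So the identity holds with $\xi(k)$ regarded as a free variable.

By \eqref{eq:nom1} and \eqref{eq:nom2}, the only block of $\xi(k+\ell)$ that involves $\pi(k)$ is $y(k+\ell)$, through the term $\pi(k)y(k)$. Comparing the coefficients of $\pi(k)$ shows that $\Lambda\xi(k)$ is a linear function of $w(k)$ alone. Thus
\[
\dot y(k)=Sy(k)+\mu\,u_1(k)
\]
for a constant matrix $S$ and a constant column $\mu$. The left side of \eqref{eq:v1} now contains $\mu\,u_1(k+\ell)$. Since $\ell\le L-2$, the sample $u_1(k+\ell)$ is a component of $\xi(k)$, and it occurs nowhere else in the identity. Hence $\mu=0$.

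The matrix $S\in\R^{q\times q}$ is uniquely determined and depends linearly on $\dot\lambda$. It remains to show that $S=0$ implies $\dot\lambda=0$. If $S=0$, then $\dot y(k)=0$ for $k\ge\ell$, so the sums in \eqref{eq:v1} and \eqref{eq:v2} vanish identically. We apply the argument of Lemma~\ref{lem:aff} to each of them. Its three ingredients are available:
\begin{itemize}
\item The constant parts multiply only components of $\xi(k)$ and samples of $u_2,\dots,u_m$. For \eqref{eq:v2}, this uses $\dot\eta\in V_0$ and the normalisation of $\eta$.
\item The sample $w(k+i)$ does not depend on $p(j)$ for $j\ge k+i$.
\item As $k\ge\ell$ and $v$ vary, the values of $\xi(k+i)$ span the whole space, because $G(0)$ is invertible and $\xi(\ell)$ is cyclic. So the values of $w(k+i)$ span $\R^{\nw}$.
\end{itemize}
Therefore $\dot\theta=0$ and $\dot\eta=0$. Finally, $\dot y(k+\ell)=(J+\pi(k)I)\dot y(k)$ now holds for all $k\ge1$, and it forces $\dot y(k)=0$ for $k<\ell$ as well. So $\dot\lambda=0$.

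The map $\dot\lambda\mapsto S$ is thus injective on a space of dimension $q^2+1$, which is impossible. This proves the claim in Step~1.
\end{proof}

\subsection{Example}

The example in \cite[Sec.~V]{Source} has $m=q=1$, $\ell=\np=2$ and Hankel depth $L=32$. Its model is reachable, since the coefficient vectors $(0.5,\,0.2)$ and $(-0.4,\,-0.3)$ of $(b_1,b_2)$ are independent. Here $r_L=162$, $d_0=12$ and $K_0=14\le smL$.

By \eqref{eq:trivial}, at least $193$ samples are needed, and this is the length of the random data used there. Remark~\ref{rem:K} proves that $193$ samples suffice almost surely for that model and any initial state fixed in advance. By Theorem~\ref{thm:affine}, almost every experiment with $T^\star=206$ samples works for \emph{all} reachable models of this structure and all initial states. With $205$ samples, an open set of experiments is not universal.

\section{Conclusions and open questions}\label{sec:concl}

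For reachable LPV systems in a known finite-dimensional dependency class, one generic experiment yields informative data for all systems and initial states at once. The number of samples needed beyond the counting bound is bounded independently of the horizon. For strictly proper shifted-affine models and the horizons specified in Theorem~\ref{thm:affine}, that number is exactly $d_0-q^2+n$. This is the number of unknown coefficients and initial values, less the dimension of the group of output transformations.

Three questions remain. For shorter horizons $L\ge\ell+2$, our upper and lower bounds differ by $(K_0-smL)^+$, and we do not know whether this term is needed. The lower bound concerns almost every experiment, so it does not exclude specially constructed universal experiments with $L-1+r_L\le T<T^\star$. Finally, the results do not cover noisy data, or scheduling signals that are functions of the state, as in LPV embeddings of nonlinear systems.

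\end{document}
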